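\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{CH}}
\newcommand{\dist}{\mathrm{Dist}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\eps}{\varepsilon}

\title{Topology of the basins of attraction of softmax autoencoders\\ and modern Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal denoising autoencoder of a finite data set is a softmax layer. For data of equal norm it is the update of the modern Hopfield network. At low noise its basins of attraction agree with the nearest neighbor cells outside a thin set. We determine their topology and find that it can be very different. For almost every data set and all sufficiently low noise levels, each basin is homotopy equivalent to an explicit simplicial complex, and basins are adjacent according to the Gabriel graph of the data instead of the Delaunay graph. In the plane all basins are contractible. In every dimension $n\geq 3$, a uniform sample of $N$ points from a ball has, with high probability, at least $cN^{1-1/n}$ basins with infinitely many components. Every finite simplicial complex is the homotopy type of the basin of a stored point, and this is stable under perturbation of the data. This settles, at low noise, the case that Beise and Dias Da Cruz left open in their study of width bounded autoencoders.
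\end{abstract}

\section{Introduction}

An \emph{associative memory} stores data points as attractors of an iteration, so that a corrupted input can be repaired by running the iteration. The basins of attraction then record which input recalls which point. Radhakrishnan, Belkin and Uhler \cite{RBU} found that trained autoencoders behave in this way. They raised the question of how the basins are related to the tessellation of the nearest neighbor (1-NN) classifier, that is, to the Voronoi cells of the data.

Beise and Dias Da Cruz \cite{BD} approached this question through topology. They considered autoencoders that are no wider than their input and have a monotone activation acting on each coordinate. For these, a basin never encloses a part of its complement, and under stronger assumptions it is path-connected, as a Voronoi cell is. They pointed out that their results do not apply to the modern Hopfield network \cite{Ram}, whose softmax nonlinearity couples the coordinates.

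This paper treats the softmax case. For data points $x_1,\dots,x_N\in\R^n$ and $\beta>0$ we study the \emph{softmax autoencoder}
\begin{equation}\label{eq:F}
F_\beta(\xi)=\sum_{i=1}^N p_i(\xi)\,x_i,\qquad
p_i(\xi)=\frac{\exp(-\beta\|\xi-x_i\|^2/2)}{\sum_j\exp(-\beta\|\xi-x_j\|^2/2)} .
\end{equation}
It is the exact minimizer of the denoising loss for Gaussian noise of variance $1/\beta$ \cite{AB}. It is also the Gaussian mean-shift map \cite{CP}. If all $x_i$ have the same norm, then $p(\xi)$ is the softmax of $(\beta\langle x_i,\xi\rangle)_i$, and $F_\beta$ is the Hopfield update, or attention layer, of \cite{Ram}.

For large $\beta$ there is an attractive point next to each $x_k$, and an input well inside the Voronoi cell of $x_k$ is retrieved almost exactly in one step \cite{Ram}. Bifurcations of the fixed points are studied in \cite{SC}, and the basins of different time discretizations are compared in \cite{Vil}. Carreira-Perpi\~n\'an \cite{CP} observed in computed examples that mean-shift domains can be disconnected and can look fractal. We know of no earlier result that determines the topology of these basins.

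Our starting point is the limit $\beta=\infty$, where $F_\beta$ becomes the set-valued map that sends $\xi$ to the convex hull of its nearest data points. The continuous-time analogue is the flow of the distance function, whose stable manifolds form the flow complex of Giesen and John \cite{GJ}. Gabriel edges correspond there to the saddles of index one. We compare the discrete dynamics for finite and infinite $\beta$ by shadowing, a method from hyperbolic dynamics \cite{Pil}, which we carry out in Minty's coordinates for monotone operators \cite{Min}.

The main results are the following. They hold for almost every data set and all sufficiently large $\beta$.
\begin{itemize}
\item Theorem \ref{thm:type} gives the homotopy type of each basin in terms of a finite directed graph, which records which Delaunay cells meet which Voronoi faces.
\item Theorem \ref{thm:nn} answers the 1-NN question. A basin converges to its Voronoi cell together with an explicit union of lower-dimensional Voronoi faces. Two basins are neighbors exactly when their data points form a Gabriel pair.
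\item Theorem \ref{thm:contractible} shows that all basins are contractible for planar data, and for data of equal norm whose convex hull contains the origin. In contrast, Example \ref{ex:five} gives five points in $\R^3$ for which a basin has infinitely many components.
\item Theorem \ref{thm:universal} realizes every finite simplicial complex as the homotopy type of a basin, also for Hopfield networks with linearly independent unit patterns.
\item Theorem \ref{thm:random} shows that basins with infinitely many components occur with high probability for random data in a ball, in every dimension $n\geq3$.
\end{itemize}

\subsection{Notation}\label{sec:notation}

We write $U_r(x)$ for the open Euclidean ball, $A^\circ$ for the interior of $A$, $\conv$ for the convex hull, and $\xi_{(j)}$ for the $j$th coordinate of $\xi$. A \emph{data set} $X=\{x_1,\dots,x_N\}$ consists of $N\geq2$ distinct points, and $P:=\conv(X)$. For $S\subset X$, let $E(S)$ be the linear span of the differences of points of $S$. The \emph{score} of $x\in X$ is the affine function
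\[
s_x(\xi):=\langle x,\xi\rangle-\|x\|^2/2,\qquad s_i:=s_{x_i}.
\]

The set $\NN(\xi)$ of data points nearest to $\xi$ is the set of points with maximal score. Put
\[
V(S):=\{\xi: S\subset \NN(\xi)\},\qquad V_k:=V(\{x_k\}),\qquad F_\infty(\xi):=\conv(\NN(\xi)).
\]
The sets $\NN(\xi)$ are the \emph{Delaunay sets}, and the corresponding convex polyhedra $V(S)$ are the \emph{Voronoi faces}. The convex hulls of the Delaunay sets, the \emph{Delaunay cells}, form a polyhedral subdivision of $P$. For $\zeta\in P$, let $\D(\zeta)$ be the Delaunay set whose cell has $\zeta$ in its relative interior. Thus $\zeta\in F_\infty(\xi)$ if and only if $\xi\in V(\D(\zeta))$.

Two data points form a \emph{Gabriel pair} \cite{GS} if the closed ball that has their segment as a diameter contains no other data point. No other data point is then nearest to a point of the segment, so $F_\infty$ maps the segment into itself.

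\begin{definition}
A data set is \textbf{transversal} if
\begin{equation}\label{eq:trans}
E(\D(\zeta))+E(\NN(\zeta))^\perp=\R^n\quad\text{for all }\zeta\in P .
\end{equation}
\end{definition}

Almost every data set is transversal, see Lemma \ref{lem:generic}. The maps $F_\beta$ and $F_\infty$ depend only on the orthogonal projection of $\xi$ to the affine hull of $X$, and \eqref{eq:trans} is unchanged on passing to that hull. When proving statements about a given data set, we may therefore assume $P^\circ\neq\emptyset$. Then $F_\beta$ is a diffeomorphism of $\R^n$ onto $P^\circ$ \cite[Section 3]{WJ}, with
\begin{equation}\label{eq:DF}
DF_\beta=\beta C,\qquad C=\sum_{i<j}p_ip_j\,(x_i-x_j)(x_i-x_j)^T .
\end{equation}

Moreover, $F_\beta$ is the gradient of the convex function $\varphi_\beta=\beta^{-1}\log\sum_i e^{\beta s_i}$, and $F_\infty$ is the subdifferential of $\varphi_\infty=\max_i s_i$. We have $0\le\varphi_\beta-\varphi_\infty\le\beta^{-1}\log N$. The \emph{energy} $H(\xi)=\|\xi\|^2/2-\varphi_\beta(\xi)$ is bounded below, and convexity of $\varphi_\beta$ gives
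\begin{equation}\label{eq:energy}
H(F_\beta(\xi))\le H(\xi)-\tfrac12\|F_\beta(\xi)-\xi\|^2 .
\end{equation}

The \emph{basin} $B(x^*)$ of a fixed point is the set of points whose iterates converge to $x^*$. The fixed point is \emph{attractive} if its basin is a neighborhood of it. The basin is then open.

The phrase ``for large $\beta$'' means for all finite $\beta\geq\beta_0(X)$. Fix $r_0>0$ such that $\overline{U_{2r_0}(x_k)}\subset V_k^\circ$ for all $k$. On this ball the weights $p_i$, $i\ne k$, are exponentially small in $\beta$. By \eqref{eq:DF}, for large $\beta$ the map $F_\beta$ is a contraction of the ball into $U_{r_0}(x_k)$. We write $B_k$ for the basin of the resulting attractive point.

\begin{definition}
An \textbf{orbit} of $F_\infty$ is a sequence $(\xi_0,\xi_1,\dots)$ with $\xi_{j+1}\in F_\infty(\xi_j)$ for all $j$. Let $\widetilde\Omega_k$ be the space of orbits that are eventually equal to $x_k$, with the product topology. Let $\Omega_k$ be the subspace where $\xi_0\in P$, and let $W_k$ be the set of starting points of orbits in $\widetilde\Omega_k$.
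\end{definition}

\begin{definition}
For nonempty $S,S'\subset X$ write $S\to S'$ if $\conv(S)\cap V(S')\neq\emptyset$. An \textbf{itinerary} to $x_k$ is a sequence of Delaunay sets with $X\to S_0\to S_1\to\cdots$ that is eventually equal to $\{x_k\}$. The simplicial complex $\mathcal N_k$ has these itineraries as its vertices. Finitely many itineraries $(S_j^\alpha)_{j\ge 0}$ span a simplex if
\[
X\to\bigcup_\alpha S^\alpha_0\qquad\text{and}\qquad \bigcap_\alpha S_j^\alpha\to\bigcup_\alpha S^\alpha_{j+1}\quad\text{for all }j\geq0 .
\]
\end{definition}

Note that $W_k$ is the union of the Voronoi faces $V(S)$ for which a chain of arrows leads from $S$ to $\{x_k\}$.

We use two facts from topology. By the \emph{nerve theorem}, the union of a locally finite family of convex polytopes is homotopy equivalent to the nerve of the family \cite[Theorem 10.6]{Bj}. By the \emph{Vietoris--Smale theorem}, a continuous surjection between compact polyhedra whose fibers are convex polytopes is a homotopy equivalence \cite{Sm}.

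\section{Topology of the basins of attraction}

\subsection{Homotopy type and limiting shape}

\begin{theorem}\label{thm:type}
Let $X$ be transversal. For large $\beta$ and every $k$, the basin $B_k$ is homotopy equivalent to $\Omega_k$ and to $\mathcal N_k$.
\end{theorem}

Call $B_i$ and $B_j$, $i\ne j$, \emph{neighbors} if some connected open set meets both of them and no other $B_l$. For the open Voronoi cells, the same definition gives the edges of the Delaunay subdivision.

\begin{theorem}\label{thm:nn}
Let $X$ be transversal. There is a constant $C_X$ such that the following hold for large $\beta$.
\begin{enumerate}
\item[(a)] The Hausdorff distance between $B_k$ and $W_k$ is at most $C_X\beta^{-1/2}$.
\item[(b)] The union of the $B_k$ is dense in $\R^n$.
\item[(c)] $B_i$ and $B_j$ are neighbors if and only if $x_i,x_j$ form a Gabriel pair.
\end{enumerate}
\end{theorem}

An orbit can linger near an unstable fixed point for arbitrarily long. A comparison of finitely many iterates of $F_\beta$ and $F_\infty$ is therefore not enough for these results. Three lemmas prepare the proofs.

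\begin{lemma}\label{lem:generic}
Almost every data set in $\R^n$ is transversal. For $n\geq 2$, so is almost every data set on the unit sphere.
\end{lemma}

\begin{proof}
Fix index sets $I,I'$ with $|I'|\geq2$, and consider data sets in which the $x_j$, $j\in I'$, are affinely independent. For a positive probability vector $p$ on $I$, put $\zeta=\sum_{i\in I}p_ix_i$. Let $g(X,p)$ be the class of $(\|\zeta-x_j\|^2)_{j\in I'}$ modulo constant vectors.

At a zero of $g$ we have $\zeta\ne x_j$ for $j\in I'$. Moving a point $x_j$ with $j\in I'\setminus I$ changes the $j$th entry alone. Changing the weights on $I\cap I'$ changes the differences between the remaining entries at will. So zero is a regular value of $g$. By the parametric form of Sard's theorem, it is a regular value of $g(X,\cdot)$ for almost every $X$. When $I$ and $I'$ index $\D(\zeta)$ and $\NN(\zeta)$, this is \eqref{eq:trans}. For almost every $X$ all Delaunay sets are affinely independent, and \eqref{eq:trans} is trivial if $\NN(\zeta)$ is a single point. This proves the first claim.

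On the sphere the same argument applies where $\zeta\neq0$. Indeed, $\NN(\zeta)$ then lies in a hyperplane and is affinely independent for almost every $X$. A point $x_j$ that ties with another point is not parallel to $\zeta$, so moving it along the sphere changes its distance from $\zeta$ to first order. Finally, for almost every $X$, if $0\in P$ then $0\in P^\circ$ and $\D(0)=X$. This gives \eqref{eq:trans} at $\zeta=0$.
\end{proof}

For $0<\beta\le\infty$, let $\Gamma_\beta\subset\R^n\times P$ be the graph of $F_\beta$. The next lemma identifies directions in which one coordinate of a point of $\Gamma_\beta$ can be moved while the other hardly changes.

\begin{lemma}\label{lem:moves}
Assume $P^\circ\ne\emptyset$. Every $\zeta\in P$ is the center of an open ball $U$ with the following property. Let $\eps>0$, let $\beta$ be sufficiently large or infinite, and let $(\xi,\eta)\in\Gamma_\beta$.
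\begin{enumerate}
\item[(i)] If $a\in E(\D(\zeta))$ and $\eta,\eta+a\in U$, then $(\xi',\eta+a)\in\Gamma_\beta$ for some $\xi'$ with $\|\xi'-\xi\|\le\eps\|a\|$.
\item[(ii)] If $b\perp E(\NN(\zeta))$ and $\xi,\xi+b\in U$, then $(\xi+b,\eta')\in\Gamma_\beta$ for some $\eta'$ with $\|\eta'-\eta\|\le\eps\|b\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(ii) If $U$ is small, then on $U$ the scores of the points outside $\NN(\zeta)$ stay below the maximal score by some $\gamma>0$. Adding $b$ does not change score differences within $\NN(\zeta)$. Hence $\NN(\xi+b)=\NN(\xi)$, which settles $\beta=\infty$. For finite $\beta$, formula \eqref{eq:DF} gives $\|DF_\beta\, b\|=O(\beta e^{-\gamma\beta})\|b\|$ on $U$, and we integrate along the segment.

(i) Let $S=\D(\zeta)$. Choose $U$ so small that it meets only Delaunay cells that contain $\zeta$. We also require that within $U$ these cells and $P$ are described by their facet inequalities that are tight at $\zeta$. Such inequalities are tight on $\conv(S)$, so they are unaffected by adding $a$. For $\beta=\infty$ we can thus take $\xi'=\xi$. For finite $\beta$, the segment from $\eta$ to $\eta+a$ lies in $P^\circ\cap U$.

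We claim that there is $c>0$ such that, for a smaller $U$ and large $\beta$,
\begin{equation}\label{eq:weights}
F_\beta(\xi)\in U\quad\Longrightarrow\quad p_i(\xi)\geq c\ \text{ for all }x_i\in S .
\end{equation}
Otherwise there are $\beta_m\to\infty$ and weight vectors $p^m$ of the form \eqref{eq:F} whose barycenters $\eta_m$ tend to $\zeta$, and which converge to a vector $p$ that vanishes at a point of $S$.

Let $\psi(\eta)$ be the minimum of $\sum p_i'\|x_i\|^2/2$ over probability vectors $p'$ with barycenter $\eta$. This is a continuous piecewise affine function on $P$. A softmax vector maximizes the mean score plus $\beta^{-1}$ times the entropy. Comparison with vectors of the same barycenter therefore gives
\[
\sum_i p_i^m\|x_i\|^2/2\le\psi(\eta_m)+\beta_m^{-1}\log N .
\]
So $p$ is a minimizer for $\psi(\zeta)$. Write $S=\NN(\xi^0)$ and $\zeta=\sum q_ix_i$, where the probability vector $q$ has support exactly $S$. The function $\sum(p_i-q_i)s_i$ is constant, and it is nonnegative by the minimality of $p$. At $\xi^0$ it is at most zero. Hence it vanishes, and $\sum_i(q_i-p_i)\log p_i^m=0$ for all $m$. But this sum tends to $-\infty$. This contradiction proves \eqref{eq:weights}.

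By \eqref{eq:DF}, the vector $p_ip_jC^{-1}(x_i-x_j)$, $i<j$, is the weighted least squares solution $z$ of the system
\[
\langle x_i-x_j,z\rangle=1,\qquad \langle x_{i'}-x_{j'},z\rangle=0\ \text{ for all other pairs } i'<j',
\]
with weights $p_{i'}p_{j'}$. Such a solution is a convex combination of the solutions of the nonsingular $n\times n$ subsystems \cite{BT}. It is therefore bounded independently of the weights. With \eqref{eq:weights} we get
\[
\|D(F_\beta^{-1})\,a\|=\beta^{-1}\|C^{-1}a\|=O(\beta^{-1})\|a\|\quad\text{on }P^\circ\cap U .
\]
Integration along the segment finishes the proof.
\end{proof}

For $0<\beta\le\infty$, every $w\in\R^n$ is a sum $\xi+\eta$ with $(\xi,\eta)\in\Gamma_\beta$ in exactly one way \cite{Min}. We write $\xi=J_\beta(w)$ and $\eta=J^*_\beta(w)$. Both maps are 1-Lipschitz. The point $J_\beta(w)$ minimizes the strongly convex function $\varphi_\beta+\|\cdot-w\|^2/2$. Adding the inequalities of strong convexity for $\beta$ and for $\infty$ yields
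\begin{equation}\label{eq:rho}
\|J_\beta(w)-J_\infty(w)\|=\|J^*_\beta(w)-J^*_\infty(w)\|\le\rho:=\sqrt{\beta^{-1}\log N}.
\end{equation}
For a sequence $w=(w_j)_{j\geq0}$ in $\R^n$, define its \emph{defects} by
\[
d_j:=J_\beta(w_{j+1})-J_\beta^*(w_j),\qquad \Def_\beta(w):=\sup_j\|d_j\| .
\]
The formulas $w_j=\xi_j+\xi_{j+1}$ and $\xi_j=J_\beta(w_j)$ identify the orbits of $F_\beta$ homeomorphically with the sequences of defect zero.

\begin{lemma}\label{lem:shadow}
Let $X$ be transversal and $P^\circ\neq\emptyset$. There are $\delta,L>0$ such that the following holds for large or infinite $\beta$. There is a map
\[
R_\beta:\{\Def_\beta\le\delta\}\to\{\Def_\beta=0\},
\]
continuous in the product topology, with $\sup_j\|R_\beta(w)_j-w_j\|\le L\,\Def_\beta(w)$. If the first $m$ defects of $w$ vanish, then $\|R_\beta(w)_0-w_0\|\le 2^{-m}L\delta$.
\end{lemma}

\begin{proof}
Choose finitely many balls $U_{r_\nu}(\zeta_\nu)$ from Lemma \ref{lem:moves} such that the balls of half the radius cover $P$. Let $(\theta_\nu)$ be a continuous partition of unity on $P$ subordinate to the smaller balls. By \eqref{eq:trans} there are linear maps $A_\nu$ with range in $E(\D(\zeta_\nu))$ such that $I-A_\nu$ has range in $E(\NN(\zeta_\nu))^\perp$. Let $M\geq1$ bound the norms of all $A_\nu$ and $I-A_\nu$. Put $\eps=1/(12M)$, and choose $\delta$ with $6M\delta<\min_\nu r_\nu$.

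Let $e=\Def_\beta(w)\le\delta$, and write $\xi_j=J_\beta(w_j)$ and $\eta_j=J^*_\beta(w_j)$. Split $d_j=a_j+b_j$, where
\[
a_j=\sum_\nu\theta_\nu(\eta_j)A_\nu d_j,\qquad b_j=\sum_\nu\theta_\nu(\eta_j)(I-A_\nu)d_j .
\]
With $b_{-1}=0$, define $\Phi(w)_j:=w_j+a_j-b_{j-1}$. The map $\Phi$ is continuous and moves each term by at most $2Me$.

Start from $(\xi_j,\eta_j)\in\Gamma_\beta$. Apply Lemma \ref{lem:moves}(i) to the nonzero summands of $a_j$ one after another, and then Lemma \ref{lem:moves}(ii) to those of $-b_{j-1}$. The summands of each kind have total length at most $Me$. So each coordinate stays within $2Me$ of its initial value. Since $\|\xi_j-\eta_{j-1}\|\le e$ for $j\geq 1$, all steps take place in the required balls. We arrive at $(\xi',\eta')\in\Gamma_\beta$ with
\[
\|\xi'-(\xi_j-b_{j-1})\|\le\eps Me,\qquad \|\eta'-(\eta_j+a_j)\|\le\eps Me .
\]
In particular, $\Phi(w)_j$ is within $2\eps Me$ of $\xi'+\eta'$. By the Lipschitz property, $J_\beta(\Phi(w)_j)$ is within $3\eps Me$ of $\xi_j-b_{j-1}$, and $J^*_\beta(\Phi(w)_j)$ is within $3\eps Me$ of $\eta_j+a_j$. As $\xi_{j+1}-b_j=\eta_j+a_j$, it follows that
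\[
\Def_\beta(\Phi(w))\le6\eps Me=e/2 .
\]
Hence the iterates of $\Phi$ converge uniformly to a map $R_\beta$ as required, with $L=4M$.

If the first $m\geq 1$ defects vanish, then $\Phi$ fixes $w_0,\dots,w_{m-1}$, and the first $m-1$ defects of $\Phi(w)$ vanish. So the first $m$ iterations do not move $w_0$. This gives the last claim.
\end{proof}

For a convex polytope $Q\supset P$, let $\Omega_k^m(Q)$ be the set of orbits of $F_\infty$ with $\xi_0\in Q$ and $\xi_m=x_k$. It is a compact polyhedron. If $\xi_m\in V_k^\circ$, then $\xi_{m+1}=x_k$. It follows that $\Omega_k^{m+1}(P)$ is a neighborhood of $\Omega_k^m(P)$ in $\Omega_k$. It also follows that every compact subset of $\widetilde\Omega_k$ lies in some $\Omega_k^m(Q)$.

\begin{proof} (Theorem \ref{thm:type})
Let $Z_\beta$ and $Z_\infty$ be the spaces of sequences of defect zero that correspond to $B_k$ and to $\widetilde\Omega_k$. An orbit corresponds to a point of the respective space exactly when it visits $U_{2r_0}(x_k)$, and afterwards it stays in $U_{r_0}(x_k)$. So this property passes from one orbit to any orbit, of $F_\beta$ or of $F_\infty$, at uniform distance less than $r_0$.

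By \eqref{eq:rho}, a sequence with defect zero for one of the two maps has defect at most $2\rho$ for the other. For large $\beta$ we therefore obtain continuous maps
\[
R_\infty:Z_\beta\to Z_\infty,\qquad R_\beta:Z_\infty\to Z_\beta,
\]
which move each term by at most $2L\rho$. For $w\in Z_\beta$ and $t\in[0,1]$, the sequence $(1-t)w+tR_\beta R_\infty w$ has defect at most $8L\rho$ for $F_\beta$. Applying $R_\beta$ to it gives a homotopy from the identity to $R_\beta R_\infty$. This homotopy moves terms by $O(\rho)$, so it stays in $Z_\beta$. The same argument applies to $R_\infty R_\beta$. Thus $B_k\simeq\widetilde\Omega_k$.

Next, let $Q\supset P$ be a convex polytope that meets every Voronoi face. Deleting $\xi_0$ defines a map
\begin{equation}\label{eq:shift}
\Omega_k^{m+1}(Q)\longrightarrow\Omega_k^m(P).
\end{equation}
Its fibers $Q\cap V(\D(\xi_1))$ are nonempty convex polytopes, so it is a homotopy equivalence. Letting $m$ and $Q$ grow, we see that deleting $\xi_0$ is a weak homotopy equivalence $\widetilde\Omega_k\to\Omega_k$.

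Finally, each itinerary gives a convex polytope
\[
\bigl(P\cap V(S_0)\bigr)\times\bigl(\conv(S_0)\cap V(S_1)\bigr)\times\bigl(\conv(S_1)\cap V(S_2)\bigr)\times\cdots\subset\Omega_k .
\]
These polytopes cover $\Omega_k$, as one sees by taking $S_j=\NN(\xi_j)$. Only finitely many of them meet $\Omega_k^m(P)$, so the cover is locally finite. Delaunay cells intersect in the convex hull of their common vertices, and $V(S)\cap V(S')=V(S\cup S')$. Hence the nerve of the cover is $\mathcal N_k$, and $\Omega_k\simeq\mathcal N_k$. Since $B_k$ is open in $\R^n$, Whitehead's theorem turns the weak equivalence $B_k\to\Omega_k$ into a homotopy equivalence.
\end{proof}

\begin{proof} (Theorem \ref{thm:nn})
The maps $R_\infty$ and $R_\beta$ in the preceding proof change the starting point of an orbit by at most $(2L+1)\rho$. This is (a).

Call $c$ \emph{critical} if $c\in F_\infty(c)$. Fix $\delta'>0$ with $3\delta'\le\delta$ and $(3L+2)\delta'<r_0$, and assume $\rho<\delta'$. By \eqref{eq:rho} and the compactness of $P$, for large $\beta$ every fixed point of $F_\beta$ is within $\delta'$ of a critical point. Let $(\xi_j)$ be any orbit of $F_\beta$. By \eqref{eq:energy}, its accumulation points are fixed points. So there is a critical point $c$ with $\|\xi_m-c\|<2\delta'$ for infinitely many $m$.

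For such an $m$ and for $x_l\in\NN(c)$, consider the sequence
\[
w=(\xi_0+\xi_1,\ \dots,\ \xi_{m-1}+\xi_m,\ c+x_l,\ 2x_l,\ 2x_l,\ \dots).
\]
It has $\Def_\beta(w)\le3\delta'$, and its first $m-1$ defects vanish. By Lemma \ref{lem:shadow}, there is an orbit of $F_\beta$ that starts within $2^{1-m}L\delta$ of $\xi_0$ and visits $U_{r_0}(x_l)$. Therefore
\begin{equation}\label{eq:closure}
\xi_0\in\overline{B_l}\quad\text{for all }x_l\in\NN(c).
\end{equation}
This proves (b).

Suppose that a connected open set meets $B_i$, $B_j$ and no other $B_l$. It contains a point $\xi_0$ that lies in no $B_l$. The associated critical point $c$ is not a data point, so $|\NN(c)|\geq2$. By \eqref{eq:closure}, $\NN(c)=\{x_i,x_j\}$. Then $c$ is the midpoint of $x_i$ and $x_j$, and these form a Gabriel pair.

Conversely, let $x_i,x_j$ be a Gabriel pair. Let $U$ be a convex open neighborhood of their segment, so small that no other data point is nearest to a point of the compact set $\overline U$. For large $\beta$ we have $F_\beta(U)\subset U$. So $U$ meets $B_i$, $B_j$ and no other $B_l$.
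\end{proof}

\subsection{Connectivity of basins of attraction}

\begin{theorem}\label{thm:contractible}
Let $X$ be transversal, and ass ume that one of the following holds.
\begin{enumerate}
\item[(a)] Every Voronoi face meets $P$. This is the case if all $x_i$ have the same norm and $0\in P$.
\item[(b)] The affine hull of $X$ has dimension at most two.
\end{enumerate}
Then for large $\beta$ every basin $B_k$ is contractible.
\end{theorem}

We first record what holds for all data and all $\beta$. The first assertion below is the softmax analogue of \cite[Theorem 2]{BD}, and its proof follows the same idea.

\begin{proposition}\label{prop:all}
Let $x^*$ be an attractive point of $F_\beta$, where $0<\beta<\infty$. Then $\R^n\setminus B(x^*)$ has no bounded component. If $B(x^*)$ is disconnected, then all of its components are unbounded.
\end{proposition}

\begin{proof}
If $P^\circ=\emptyset$, then $B=B(x^*)$ and its complement are unions of lines. So assume that $F=F_\beta$ is an open embedding. By \eqref{eq:energy}, $H>H(x^*)$ on $B\setminus\{x^*\}$. Choose $r'<r$ with $\overline{U_r(x^*)}\subset B$ and $F(U_{r'}(x^*))\subset U_r(x^*)$. Let $h$ be the minimum of $H$ on the shell $r'\le\|\xi-x^*\|\le r$. Then $U_{r'}(x^*)\cap\{H<h\}$ is an invariant open neighborhood of $x^*$. Hence all high iterates of $F$ map a given compact subset of $B$ into $U_r(x^*)$.

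A bounded component of the closed set $\R^n\setminus B$ lies in a bounded open set $O$ with $\partial O\subset B$. For large $m$ we have $\partial F^m(O)=F^m(\partial O)\subset U_r(x^*)$. This forces $F^m(O)\subset U_r(x^*)$ and $O\subset B$, a contradiction.

If $A$ is a bounded component of $B$, then $F^m(A)$ is open and closed in $B$, so it is again a bounded component. For large $m$ it is the component $A_0$ of $x^*$. Thus $A_0$ is bounded and $F(A_0)=A_0$. Injectivity gives $B=\bigcup_mF^{-m}(A_0)=A_0$.
\end{proof}

\begin{proof} (Theorem \ref{thm:contractible})
(a) We may take $Q=P$ in \eqref{eq:shift}. Since $\Omega_k^0(P)$ is a point, all $\Omega_k^m(P)$ are contractible. Hence so are $\Omega_k$ and $B_k$. If all norms are equal, then every Voronoi face contains the origin.

(b) Collinear data satisfy (a), so assume $n=2$ and $P^\circ\neq\emptyset$. A connected open subset of the plane whose complement has no bounded component is contractible. By Proposition \ref{prop:all} and Theorem \ref{thm:type}, it suffices to show that $\Omega_k$ is path-connected.

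Call a path in $\widetilde\Omega_k$ \emph{descending} if it ends at the constant orbit and consists of finitely many stages of the following kind. Either $\xi_0$ rests, or it moves straight toward a point $y$, without passing it, while $y\in F_\infty(\xi_0)$. A descending path that starts in $\Omega_k$ stays there. We show that if the tail $(\xi_1,\xi_2,\dots)$ of an orbit has a descending path, then so does the orbit. By induction every orbit in $\widetilde\Omega_k$ then has one.

If $F_\infty(\xi_0)$ is a point, then it is $x_k$, and we move $\xi_0$ straight to it. If $F_\infty(\xi_0)$ is a polygon, we let $\xi_0$ rest and follow the path of the tail until $\xi_1$ reaches the boundary of the polygon. So we may assume that $\xi_1$ lies on a Delaunay edge $\conv(x,x')$ and that $\xi_0\in V(\{x,x'\})$. We use a second induction, on the length of this edge. Keep the tail fixed, and move $\xi_0$ toward the midpoint $y$ of the edge for as long as it stays in $V(\{x,x'\})$.

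Suppose that $\xi_0$ reaches $y$. Transversality gives $\NN(y)=\{x,x'\}$, so $x,x'$ is a Gabriel pair. The descending path of the tail then keeps $\xi_1$ on the edge, and $x_k\in\{x,x'\}$. We follow this path to its end and then move $\xi_0$ to $x_k$.

Otherwise $\xi_0$ stops at a Voronoi vertex $c\neq y$. The polygon $\Delta=F_\infty(c)$ has $\conv(x,x')$ as an edge, and it lies on the side of this edge opposite to $c$. After a similarity,
\[
x=(-1,0),\qquad x'=(1,0),\qquad c=(0,h)\ \text{ with }h>0 .
\]
The vertices of $\Delta$ lie on the shorter arc between $x$ and $x'$ of the circle about $c$. So all other edges of $\Delta$ are shorter than $\conv(x,x')$.

A data point $z$ with $z_{(2)}>0$ is not inside this circle, which implies $\|z\|>1$. For $\zeta\in\Delta$ we have $|\zeta_{(1)}|\le1$ and $\zeta_{(2)}\le0$, and hence
\[
\|\zeta-z\|^2>(1-|\zeta_{(1)}|)^2+\zeta_{(2)}^2=\dist(\zeta,\{x,x'\})^2 .
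\]
So $F_\infty(\zeta)$ lies in the closed lower half-plane. Along its descending path, $\xi_1$ therefore cannot leave $\Delta$ through the relative interior of the long edge. As it ends at a data point, it reaches a shorter edge without leaving $\Delta$. We let $\xi_0=c$ rest until then and apply the induction hypothesis.
\end{proof}

The next lemma describes the mechanism that destroys connectivity in higher dimensions.

\begin{lemma}\label{lem:infinite}
Let $X$ be transversal. Suppose that $V_k\cap P$ is open in $W_k\cap P$, and that some $c\in W_k\setminus V_k$ satisfies $c\in F_\infty(c)$. Then for large $\beta$ the basin $B_k$ has infinitely many components.
\end{lemma}

\begin{proof}
All terms of an orbit in $\Omega_k$ lie in $W_k\cap P$, where $V_k\cap P$ is open and closed. So the number of terms outside $V_k$ is continuous on each $\Omega_k^m(P)$, and hence locally constant on $\Omega_k$. Putting copies of $c$ in front of an orbit that starts at $c$ makes this number arbitrarily large. Now apply Theorem \ref{thm:type}.
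\end{proof}

\begin{remark}\label{rem:stable}
At $\xi=\sum_jp_jx_j\in P$ we have
\[
s_x(\xi)-s_{x'}(\xi)=\tfrac12\sum_jp_j\bigl(\|x_j-x'\|^2-\|x_j-x\|^2\bigr).
\]
So the arrows $S\to S'$ depend only on the mutual distances. By compactness, an absent arrow stays absent under small changes of these distances, in any ambient dimension. This includes the splitting of coinciding points.

Every distance matrix of a data set is a limit of distance matrices of affinely independent sets. Such a set lies on a sphere, so it is similar to a set of linearly independent unit vectors in $\R^N$. Hence an example that is stable under changes of the distances yields an open set of Hopfield networks with linearly independent unit patterns. Almost all of these are transversal, by Lemma \ref{lem:generic}.
\end{remark}

\begin{example}\label{ex:five}
Consider
\[
x_1=(0,0,1),\quad x_2=(0,0,-2),\quad x_3=(2,4,0),\quad x_4=(2,-4,0),\quad x_5=(20,0,-7).
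\]
For every transversal data set with nearly the same mutual distances, $B_1$ has infinitely many components for large $\beta$. To see this we check four facts, all of which are stable under perturbation.
\begin{enumerate}
\item $V(\{x_1,x_3,x_4\})$ misses $P$. On this face, $s_1\geq s_2$ gives $\xi_{(3)}\geq-1/2$, and $s_3+s_4=2s_1$ then gives $\xi_{(1)}\geq9/2$. So $2\xi_{(1)}+5\xi_{(3)}\geq13/2$. At the data points this function is at most $5$.
\item $V(\{x_2,x_5\})$ misses $P$. The function $15(s_3+s_4)-28s_2-2s_5=20\xi_{(1)}+70\xi_{(3)}+205$ is at most zero on this set and positive at the data points.
\item Each of $x_2,x_5$ forms a Gabriel pair with each of $x_3,x_4$. In terms of squared distances, the condition for a pair $x_i,x_j$ is $d_{il}+d_{jl}>d_{ij}$ for all other $l$. Here $d_{12}=9$, $d_{13}=d_{14}=21$, $d_{23}=d_{24}=24$, $d_{34}=64$, $d_{35}=d_{45}=389$, $d_{25}=425$ and $d_{15}=464$.
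\item The midpoint $y=(2,0,0)$ of $x_3$ and $x_4$ lies in $V_1^\circ$. The triangle $x_3x_4x_5$ is acute, with circumcenter $c=y+\frac{357}{746}(x_5-y)$. The squared circumradius is less than $102$, and the squared distances from $c$ to $x_1$ and $x_2$ exceed $112$. So $F_\infty(c)$ is this triangle.
\end{enumerate}
Let $\xi\in P$ lie outside $V_1\cup V(\{x_3,x_4\})$. By fact 2, $\NN(\xi)$ is contained in one of the four Gabriel pairs, so no orbit leads from $\xi$ to $x_1$. By fact 1, $V_1\cap P$ is therefore open in $W_1\cap P$. By fact 4, $c\in F_\infty(c)$ and $c\notin V_1$, and $(c,y,x_1,x_1,\dots)$ is an orbit. So Lemma \ref{lem:infinite} applies.
\end{example}

\subsection{Realization of all finite homotopy types}

\begin{theorem}\label{thm:universal}
Let $K$ be a nonempty finite simplicial complex of dimension at most $d$. There is a nonempty open set of data sets in $\R^{2d+8}$ such that, for each transversal member and large $\beta$, the basin $B_1$ is homotopy equivalent to $K$. The same holds for a nonempty open set of tuples of $N$ linearly independent unit vectors in $\R^N$, for some $N$.
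\end{theorem}

In particular, every finitely presented group is the fundamental group of a basin in $\R^{12}$.

In the construction, several Delaunay edges pass through $V_1$, so that their Voronoi walls belong to $W_1$. Further data points, called probes, shape $P$ so that it cuts these walls in the pattern of $K$. The moment curve keeps the dimension low, as in the classical representation of complexes by convex sets due to Wegner and Perel'man, see \cite{Tan}.

\begin{proof}
\emph{Step 1: a coarse configuration.} In $\R^3$ take
\[
o=0,\qquad u_\pm=(1,\pm\sqrt3,0),\qquad q_\pm=(2,0,\pm3).
\]
Their scores satisfy $s_o=0$, $s_{u_+}+s_{u_-}=2(\xi_{(1)}-2)$ and $s_{q_+}+s_{q_-}=4\xi_{(1)}-13$. Within their convex hull the following hold.
\begin{enumerate}
\item[(C1)] The points $q_+,q_-$ are never both nearest. The points $u_+,u_-$ are both nearest only at points of the open segment between $q_+$ and $q_-$.
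\item[(C2)] The nearest points to $(2,0,0)$ are $o,u_+,u_-$. The only nearest point to $(1,0,0)$ is $o$.
\item[(C3)] Let $u\in\{u_\pm\}$ and $q\in\{q_\pm\}$. If $o$ is nearest to the convex combination $p_oo+p_uu+p_qq$, then $p_o\geq1/4$.
\end{enumerate}
For (C3), the inequalities $s_u\le0$ and $s_q\le0$ read $4p_u+2p_q\le2$ and $2p_u+13p_q\le13/2$. They give $p_q\le1/2$ and $p_u+p_q\le3/4$.

\emph{Step 2: the data.} Let $K$ have vertices $0,1,\dots,m$. Choose distinct angles $\alpha_1,\dots,\alpha_m\in[0,2\pi)$, and put $\lambda=1/10$ and
\[
\gamma_v=\bigl(1,\cos\alpha_v,\sin\alpha_v,\dots,\cos((d+1)\alpha_v),\sin((d+1)\alpha_v)\bigr)\in\R^{2d+3}.
\]
For a small $\eps>0$, write $[\mu;y]$ for the point $(\mu,\eps y)\in\R^3\times\R^{2d+5}$. We call $y$ its \emph{fine part}. Scores split accordingly:
\[
s_{[\mu;y]}([\mu';y'])=s_\mu(\mu')+\eps^2s_y(y').
\]
The data consist of
\[
x_1=z_0=[o;1,0,0],\quad a=[o;-1,0,0],\quad b=[u_-;\lambda,1,0],\quad z_v=[u_+;\lambda,0,\gamma_v]\quad(1\le v\le m),
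\]
and of two \emph{probes} $[q_\pm;y_\sigma]$ for each face $\sigma$ of $K$.

To define $y_\sigma$, let $t_b,t_0,\dots,t_m$ be the scores of the fine parts of $b,z_0,\dots,z_m$, each minus the score of the fine part of $a$. We require
\begin{equation}\label{eq:probe}
t_b(y_\sigma)=\lambda,\qquad t_v(y_\sigma)=\lambda\ \text{ for }v\in\sigma,\qquad t_v(y_\sigma)\le-(m+1)\ \text{ for }v\notin\sigma .
\end{equation}
This can be arranged as follows. Since $t_0(y)=2y_{(1)}$, the first coordinate prescribes $t_0$. The second then prescribes $t_b$. All $\gamma_v$ have the same norm, so the remaining coordinates can make $t_1,\dots,t_m$ the values at $\alpha_1,\dots,\alpha_m$ of any trigonometric polynomial of degree at most $d+1$. We use
\[
\alpha\mapsto\lambda-M\prod_{v\in\sigma\setminus\{0\}}\bigl(1-\cos(\alpha-\alpha_v)\bigr)
\]
with $M$ large. The fine parts do not depend on $\eps$. The first fine coordinate of every data point other than $z_0$ is at most $\lambda$.

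\emph{Step 3: incidences.} Put $A_0=V_1$ and $A_v=V(\{b,z_v\})$ for $v\geq1$. Call $S\subset X$ \emph{one-sided} if it does not contain probes of both signs. For small $\eps$ we claim:
\begin{enumerate}
\item[(P1)] $\NN(\xi)$ is one-sided for all $\xi\in P$. If $S$ is one-sided, then $\conv(S)$ misses $A_1,\dots,A_m$.
\item[(P2)] For one-sided $S$, the hull $\conv(S)$ meets $A_0$ if and only if $S$ contains $z_0$ or a pair $\{b,z_v\}$ with $v\geq1$.
\item[(P3)] The nerve of the family $A_0\cap P,\dots,A_m\cap P$ is $K$.
\end{enumerate}
Property (P1) follows from (C1) and Remark \ref{rem:stable}.

For (P2), the midpoint of $b$ and $z_v$ lies in $A_0^\circ$, by (C2) and because $t_0=2\lambda>0$ there. Now let $S$ be one-sided and contain neither $z_0$ nor such a pair. By (C3) and compactness, for small $\eps$ any convex combination of $S$ that lies in $A_0$ puts weight at least $1/5$ on $a$. Its first fine coordinate is then at most $-1/5+\lambda<0$. This contradicts $t_0\geq0$ on $A_0$.

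For (P3), let $\sigma$ be a face of $K$. By (C2) and \eqref{eq:probe}, the midpoint of its two probes has exactly the nearest points $\{b\}\cup\{z_v:v\in\sigma\}$. So it lies in $A_v$ for all $v\in\sigma$. Next let $\tau$ be a nonempty vertex set that is not a face. It contains some $v\geq1$. The affine functions
\[
f_0=s_{z_0}-s_a=\eps^2t_0,\qquad f_v=s_b+s_{z_v}-2s_a=2(\xi_{(1)}-2)+\eps^2(t_b+t_v)
\]
are nonnegative on $A_0$ and $A_v$, respectively. At a data point that is not a probe, $\sum_{v\in\tau}f_v\le-2+O(\eps^2)$. At a probe for $\sigma$ we have $\tau\not\subset\sigma$, so \eqref{eq:probe} bounds this sum by $\eps^2(m+1)(2\lambda-1)$. Hence the sum is negative on $P$, and $P\cap\bigcap_{v\in\tau}A_v=\emptyset$.

\emph{Step 4: stability.} Fix $\eps$. Replace each probe by the vertices of a very small full-dimensional simplex that has the probe in its interior, and call these vertices probes of the same sign. All statements in (P1)--(P3) that assert an empty intersection persist, by Remark \ref{rem:stable}. They also persist under further small changes of the mutual distances. So does the fact that the midpoint of $b$ and $z_v$ lies in $A_0^\circ$.

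For a face $\sigma$, the midpoint used in (P3) now lies in $P^\circ$, so it is a convex combination of the data with positive weights. Its nearest points are affinely independent, because any $d+1$ of the $\gamma_v$ are linearly independent. The equations stating that their scores are equal are thus independent affine equations on the simplex of weights. After a small change of the distances they still have a nearby solution, at which all other scores are still smaller.

So (P1)--(P3) hold for all data sets with nearly the same distances. By Remark \ref{rem:stable} and Theorem \ref{thm:type}, it remains to deduce $\Omega_1\simeq K$ from these properties.

\emph{Step 5: the orbit space.} Let $(\xi_j)\in\Omega_1$. By (P1), no $\xi_j$ with $j\geq1$ lies in $A_1\cup\dots\cup A_m$. By (P2), $\xi_{j+1}\in A_0$ implies $\xi_j\in A_0\cup\dots\cup A_m$. Downward induction gives $\xi_j\in A_0$ for all $j\geq1$.

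For $l\geq3$ we can therefore deformation retract $\Omega_1^l(P)$ onto $\Omega_1^{l-1}(P)$ by sliding $\xi_{l-1}$ straight to $x_1$. Indeed, the convex set $F_\infty(\xi_{l-2})\cap A_0$ contains both points. Hence $\Omega_1\simeq\Omega_1^2(P)$.

By (P2), projection to $\xi_0$ maps $\Omega_1^2(P)$ onto $P\cap(A_0\cup\dots\cup A_m)$. The fibers are the convex polytopes $F_\infty(\xi_0)\cap A_0$, so this is a homotopy equivalence. By (P3) and the nerve theorem, its image is homotopy equivalent to $K$.
\end{proof}

\subsection{Discussion}

\begin{enumerate}
\item The comparison with the 1-NN tessellation proposed in \cite{RBU} is correct for $F_\beta$ away from the Voronoi walls, but it can fail on them. Suppose that a Delaunay edge $\conv(x_i,x_j)$ does not come from a Gabriel pair. Its midpoint then lies in a third cell $V_k$, so the whole wall $V(\{x_i,x_j\})$ lies in $W_k$. By Theorem \ref{thm:nn}, inputs that recall $x_k$ occur all along this wall, and $B_i$ and $B_j$ are not neighbors.

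\item In \cite{BD}, path-connectivity is proved under a surjectivity assumption. Surjectivity is decisive here as well. For $0<t<1$, the damped update $(1-t)\,\mathrm{id}+tF_\beta$ is the gradient of a strongly convex function, and hence a homeomorphism of $\R^n$. For large $\beta$, the basins of its $N$ stored points are increasing unions of open cells, so they are contractible. Thus a skip connection of any positive weight removes the topology found in Example \ref{ex:five} and Theorem \ref{thm:universal}.

\item The threshold $\beta_0$ depends on the data, and we have not estimated it. For large $\beta$, the components of $B_k$ that do not contain $x_k$ are unbounded but thin, since they stay close to the Voronoi walls. Our results concern the exact minimizer \eqref{eq:F} of the denoising loss. They make no claim about finite networks trained by gradient descent.
\end{enumerate}

\section{Basins of attraction for random data}

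The examples above are stable, but they were designed. We now show that basins with infinitely many components also arise in uniform samples.

\begin{theorem}\label{thm:random}
Let $x_1,\dots,x_N$ be independent random points.
\begin{enumerate}
\item[(a)] If they are uniform in a ball in $\R^n$ with $n\le2$, then almost surely all $B_k$ are contractible for large $\beta$.
\item[(b)] For each $n\geq3$ there is $c_n>0$ with the following property. If the points are uniform in a ball in $\R^n$, then with probability tending to one as $N\to\infty$, at least $c_nN^{1-1/n}$ of the $B_k$ have infinitely many components for large $\beta$.
\item[(c)] If they are uniform on the unit sphere in $\R^n$, $n\geq2$, then with probability at least $1-2^{1-N}\sum_{j=0}^{n-1}\binom{N-1}{j}$ all $B_k$ are contractible for large $\beta$.
\end{enumerate}
\end{theorem}

The bound in (c) tends to one when $N\to\infty$ and $\liminf N/n>2$. Part (b) rests on a local pattern near the boundary that forces the conclusion, whatever the remaining data are. Let $e_1,\dots,e_n$ be the standard basis and $\mathbb H=\{\xi:\xi_{(n)}\le1/2\}$.

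\begin{lemma}\label{lem:local}
Let $n\geq3$. There are a finite set $G\subset\{\xi_{(n)}\le0\}$ and numbers $0<\delta<1/4$ and $R$ with the following properties. The balls $U_\delta(g)$, $g\in G$, are disjoint subsets of $U_R(0)$. Suppose that a transversal data set $X\subset\mathbb H$ has exactly one point in each of these balls and no other point in $U_R(0)$. Then the basin of one of these points has infinitely many components for large $\beta$.
\end{lemma}

\begin{proof}
Put $z=-e_1/4$ and
\[
Y=\{y:\|y-e_n\|=\sqrt2,\ y_{(1)}\le0,\ y_{(n)}\le0\}.
\]
Since $n\geq3$, we have $\pm e_2\in Y$. Also $\dist(z,Y)\geq\sqrt2-\sqrt{17}/4>3/10$ and $\dist(0,Y)=\sqrt2-1>\|z\|$.

Every $\xi\in\mathbb H$ has a unique nearest point in $Y$. The nearest points are those that maximize $\langle\cdot,\xi-e_n\rangle$ on $Y$. Maximize this form instead over the convex set
\[
\{y:\|y-e_n\|\le\sqrt2,\ y_{(1)}\le0,\ y_{(n)}\le0\}.
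\]
No maximizer lies in the open ball, because a step in the direction $-e_n$ increases the form. So the maximizers form a convex subset of $Y$, which must be a single point.

Next, no vector $v\neq0$ with $v_{(n)}\le0$ satisfies $\langle v,y-z\rangle\le0$ for all $y\in Y$. Indeed, within the hyperplane $\{y_{(n)}=0\}$, the point $z$ is interior to the convex hull of the points of $Y$ in that hyperplane. This forces $v$ to be a negative multiple of $e_n$, and the point $(1-\sqrt2)e_n\in Y$ excludes that.

By compactness, these two observations give $\delta_0,R_0>0$ with the following properties. Let $z'$ be within $\delta_0$ of $z$, and let $Y'$ be a finite set within Hausdorff distance $\delta_0$ of $Y$. Then:
\begin{enumerate}
\item Every $\xi\in\mathbb H$ with $\|\xi-z'\|\le\dist(\xi,Y')$ lies in $U_{R_0}(0)$.
\item For $\xi\in\mathbb H\cap U_{R_0}(0)$, the set of points of $Y'$ nearest to $\xi$ has diameter less than $1/10$.
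\item $\dist(z',Y')>3/10$.
\end{enumerate}

Choose a finite set $Y_0\subset Y$ within Hausdorff distance $\delta_0/2$ of $Y$ that consists of $\pm e_2$ and of points with negative first coordinate. Let $G=Y_0\cup\{z,te_1\}$ with $t$ large. The triangle with vertices $e_2,-e_2,te_1$ is acute, and its circumcenter is $c=\frac{t^2-1}{2t}e_1$. A point $y$ is farther from $c$ than these vertices exactly when
\[
\|y\|^2-2c_{(1)}y_{(1)}>1 .
\]
For large $t$ this holds for all other points of $G$.

Take $t$, and then $R$, so large that neither points near $te_1$ nor points outside $U_R(0)$ can be nearest to a point of $U_{R_0}(0)$. We also require that the latter points are much farther from $c$ than $e_2$ is. Finally take $\delta$ small. Let $X$ be as in the statement, with $x_k$ the point near $z$ and $Y'$ the points near $Y_0$.

The circumcenter $c'$ of the perturbed triangle lies in that triangle, and $F_\infty(c')$ is the triangle. The midpoint of its short side is close to $0$, so it lies in $V_k$. Hence $c'\in W_k\setminus V_k$.

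By Lemma \ref{lem:infinite} and property 1, it remains to show that no $\xi\in P\cap U_{R_0}(0)\setminus V_k$ belongs to $W_k$. Such a point has $\NN(\xi)\subset Y'$. By property 2, $F_\infty(\xi)$ lies in
\[
O=\{\zeta:\dist(\zeta,X\setminus\{x_k\})<1/10\}.
\]
For $\zeta\in O$, property 3 gives $x_k\notin\NN(\zeta)$. If $\eta=\sum p_ix_i$ is a convex combination of $\NN(\zeta)$, then
\[
\sum_ip_i\|x_i-\eta\|^2=\sum_ip_i\|x_i-\zeta\|^2-\|\zeta-\eta\|^2<1/100,
\]
so $\eta\in O$. Thus orbits from $\xi$ stay in $O$ and never reach $x_k$.
\end{proof}

\begin{proof} (Theorem \ref{thm:random})
By Lemma \ref{lem:generic}, the data are almost surely transversal. Part (a) is then Theorem \ref{thm:contractible}(b). By Wendel's formula \cite{Wen}, the expression in (c) is the probability that $0\in P$. So (c) follows from Theorem \ref{thm:contractible}(a).

For (b), rescale the ball to have volume $N$. This only changes $\beta_0$. Choose a number of boundary points of order $N^{1-1/n}$, with mutual distances greater than $2R+1$. At each of them use Euclidean coordinates in which the point is $e_n/2$ and the outer normal is $e_n$. In these coordinates the ball lies in $\mathbb H$, and for large $N$ it contains all $U_\delta(g)$, $g\in G$. The windows $U_R(0)$ of different boundary points are disjoint.

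Let $\mathcal E_i$ be the event that the $i$th window shows the pattern of Lemma \ref{lem:local}. Let $l=|G|$, let $v$ be the volume of $U_\delta(0)$, and let $v'$ be the volume of the part of a window inside the ball. The number $v'$ is bounded as $N\to\infty$. For $i\neq j$,
\[
\Pr(\mathcal E_i)=\frac{N!}{(N-l)!}\Bigl(\frac vN\Bigr)^l\Bigl(1-\frac{v'}N\Bigr)^{N-l},\qquad
\Pr(\mathcal E_i\cap\mathcal E_j)=\frac{N!}{(N-2l)!}\Bigl(\frac vN\Bigr)^{2l}\Bigl(1-\frac{2v'}N\Bigr)^{N-2l}.
\]
For large $N$ the first quantity is bounded away from zero, and the second is $1+o(1)$ times its square. By Chebyshev's inequality, with probability tending to one at least half the expected number of events occur. By Lemma \ref{lem:local}, each of them gives a different basin with infinitely many components.
\end{proof}

\section{Conclusion}

For almost every data set and low noise, the basins of the softmax autoencoder are described by the incidences between Delaunay cells and Voronoi faces. These incidences determine the homotopy type and the limiting shape of each basin, and neighboring basins correspond to Gabriel pairs. The basins are contractible for planar data and for normalized data that surround the origin. In general they can have any finite homotopy type, and from dimension three on, uniform samples from a ball produce basins with infinitely many components. Two questions remain open: how large $\beta$ must be for this description to hold, and what the basins look like for random unit patterns when $N/n$ tends to a constant between $0$ and $2$.

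\end{document}
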